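\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RG}{R_{\mathrm{Gauss}}}
\newcommand{\Riid}{R_{\mathrm{iid}}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Variance estimation under arbitrary convex constraints\\ with an unknown light-tailed error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

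\begin{abstract}
We ask how much is lost in estimating the noise variance of a sequence model when the error distribution is unknown. First, we show that for every convex constraint on the mean, the minimax risk under i.i.d.\ sub-exponential errors is within a power of $\log n$ of the minimax risk under Gaussian errors. The comparison extends to low-dimensional convex families of variance vectors that contain the all-ones vector. It also extends to nonconvex constraints, if the Gaussian risk is taken over convex combinations of $O(\log n)$ points. Second, we show that identical distributions cannot be dispensed with. There are symmetric polytopes on which independent light-tailed errors, with one variance but different shapes, increase the risk by a power of $n$. Finally, for such errors we give an estimator, defined by a convex program, for any seminorm of the mean. Up to logarithmic factors, its risk is at most the square root of the Gaussian risk on every closed symmetric convex set. It is also minimax, up to logarithmic factors, for total variation of any fixed order on graphs whose maximum and average degrees are comparable.
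\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{eq:model}
y_i=\theta_i^*+(v_i^*)^{1/2}\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the errors $\epsilon_i$ are independent with mean zero and variance one. The mean $\theta^*$ is a nuisance parameter, known only to lie in a set $K\subset\R^n$. We want to estimate the variances. The model is homoscedastic if all $v_i^*$ equal one number $v_0^*$.

\citet{padilla} studied this problem when $\theta^*$ has small total variation $\|\nabla_G\theta^*\|_1$ along a connected graph $G$ with incidence matrix $\nabla_G$. His homoscedastic estimator averages squared differences along a depth-first ordering. For bounded means, variances and fourth moments, its error is of order $n^{-1/2}+U_n\|\nabla_G\theta^*\|_1/n$, where $U_n$ is the size of the largest error. It uses no knowledge of the error law. Yet for light tails and canonical scaling, on the chain and the two-dimensional grid, it matches up to logarithms the best estimator designed for Gaussian errors.

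One would like to know whether this is a feature of differencing or of variance estimation in general. There is reason for doubt. Upper bounds for estimating a mean need only tail inequalities, which tolerate constant factors. A variance estimator has to be calibrated: the expectation of its statistic must be known as accurately as the rate that is sought. For a general norm $N$, \citet{chatterjee} estimates the standard deviation by $N(y)/N(g)$, where $g$ is a simulated standard Gaussian vector. This is inconsistent for non-Gaussian errors even when $N$ is the $\ell_1$ norm, and he singles out normality as the main unresolved issue in his regression application. The optimal Gaussian estimators for sparse means likewise use the exact characteristic function of the errors \citep{comminges,kotekal}.

We answer the question for all convex sets at once. The answer depends on whether the errors are identically distributed.

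\subsection{Summary of results}

In the homoscedastic model with $v_0^*\le1$, let $\RG(K)$, $\Riid(K)$ and $\Rind(K)$ be the minimax values of $\E|\hat v-v_0^*|$ when the errors are, respectively, Gaussian, i.i.d.\ with an unknown law, and independent with unknown laws. The unknown laws have negligible tails beyond a known level $U$, see Assumption~\ref{as}. For sub-exponential errors one can take $U$ of order $\log n$.

\begin{enumerate}
\item For every convex set $K$, bounded or not and symmetric or not,
\[
\RG(K)\le\Riid(K)\le CU^2(\log n)^8\,\RG(K),
\]
where $C$ is universal. Theorem~\ref{thm:main} also covers heteroscedastic models, with a factor linear in the dimension of the family of variances, and nonconvex sets, with an enlarged set on the right.

\item For infinitely many $n$ there is a symmetric polytope $K\subset\R^n$ with
\[
\Rind(K)\ge c\,n^{1/74}\,\RG(K).
\]
Thus the first result fails if the shapes of the error laws may vary, even though the variances are equal. This is Theorem~\ref{thm:sep}.

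\item For independent errors and any nonzero seminorm $N$, the optimal value of a weighted penalized least squares problem estimates $v_0^*$ with a risk bound linear in $N(\theta^*)$. This is Theorem~\ref{thm:norm}. It gives
\[
\Rind(K)\le CU(\log n)\,\RG(K)^{1/2}
\]
for every closed convex set with $K=-K$. It also gives the minimax rate, up to a factor $U\log n$, for total variation of any fixed order on graphs with comparable maximum and average degrees.
\end{enumerate}

The first result compares two risks without computing either, and the estimator in its proof is not computationally efficient.

\subsection{Other related work}

Difference-based estimators in nonparametric regression were developed by \citet{rice} and many others. Minimax rates for H\"older means were obtained by \citet{wang} in fixed design. Random design is studied by \citet{shen}, \citet{aronow} and \citet{dobriban}. The closest precedent for our first result is \citet{comminges}, who compare Gaussian and unknown error laws for one constraint, sparsity in the coordinate basis. There too the rates differ by logarithms when the tails are light. For estimating the mean, the minimax rate under general convex constraints was found by \citet{neykov}, and \citet{prasadan} treat sub-Gaussian errors.

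Our proofs borrow several ideas. Building an estimator from tests between convex hulls is due to \citet{lecam} and \citet{birge}. Moment matching is a standard device in lower bounds \citep{wang,wuyang}. Our Lemma~\ref{lem:power} is an equal-weight quadrature statement, proved by the classical method of prescribing the power sums of the roots of a polynomial \citep[see][]{gautschi}. \citet{lou} transform known non-Gaussian noise into approximately Gaussian noise, and \citet{pomatto} show that added independent noise can order two laws of equal mean by their variances. The weights in Theorem~\ref{thm:norm} come from Pisier's inequality, used in the spirit of \citet{figiel}. The polytope in Theorem~\ref{thm:sep} uses the soft covering argument of \citet{wyner}.

\subsection{Notation}

We assume $n\ge3$ and put $r=\lceil\log n\rceil$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The letter $g$ denotes a standard Gaussian vector or scalar, independent of everything else. For random vectors or their laws, $\dTV$ is the total variation distance, and $W(X,Y)$ is the minimum of $\E\|X-Y\|$ over all couplings. The positive constants $c$ and $C$ are universal unless stated otherwise, and may change between occurrences.

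\subsection{Outline}

Section~\ref{sec:iid} treats identically distributed errors. Section~\ref{sec:ind} treats independent errors, first with the lower bound and then with the estimator. Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{Identically distributed errors}\label{sec:iid}

Fix a known number $U\ge4(\log n)^{1/2}$. We impose the following condition throughout.

\begin{assumption}\label{as}
The errors are independent, with $\E\epsilon_i=0$, $\E\epsilon_i^2=1$ and $\E[\epsilon_i^2 1_{\{|\epsilon_i|>U\}}]\le n^{-4}$.
\end{assumption}

Gaussian errors satisfy this assumption. So do standardized errors with $\pr(|\epsilon_i|>t)\le 2\exp(-t^\alpha/c_0)$ for some $\alpha\in(0,2]$, with $U$ of order $(\log n)^{1/\alpha}$.

Let $\cV\subset[0,1]^n$ be a compact convex set containing $\mathbf 1$, and let $\|\cdot\|_\circ$ be any norm on $\R^n$. Define
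\[
\Rind(K,\cV)=\inf_{\hat v}\ \sup\ \E\|\hat v-v^*\|_\circ ,
\]
where the supremum is over $\theta^*\in K$, $v^*\in\cV$ and all error laws satisfying Assumption~\ref{as}. Restricting to identically distributed errors defines $\Riid(K,\cV)$, and restricting to Gaussian errors defines $\RG(K,\cV)$. Thus $\RG\le\Riid\le\Rind$. We omit $\cV$ in the homoscedastic case, where $\cV=\{v\mathbf 1:0\le v\le1\}$ and the loss is $|\hat v-v_0^*|$.

Write $K^+$ for the set of convex combinations of at most $4r+3$ points of $K$. If $K$ is convex, then $K^+=K$.

\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be any nonempty set, and let $\cV$ as above have affine dimension $p$. Then
\[
\Riid(K,\cV)\le CU^2(p+\log n)(\log n)^7\,\RG(K^+,\cV).
\]
In particular, in the homoscedastic case every convex set satisfies
\[
\RG(K)\le\Riid(K)\le CU^2(\log n)^8\,\RG(K).
\]
\end{theorem}

\begin{remark}
The theorem can be used in both directions. An upper bound that relies on exact Gaussian calculations carries over to unknown error laws. Conversely, a lower bound may use any convenient pair of light-tailed laws, and it then holds for Gaussian errors as well. Also, the homoscedastic Gaussian risk is unchanged when $K$ is rotated. Hence rotating a convex set changes $\Riid$ by at most a factor $CU^2(\log n)^8$, although independence of the errors is tied to one basis.
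\end{remark}

\begin{remark}
For familiar nonconvex constraints the enlargement is mild. If $K$ consists of the signals that change across at most $s$ edges of a graph, then those in $K^+$ change across at most $(4r+3)s$ edges. The same holds for sparsity in any dictionary and for the rank of a matrix or tensor.
\end{remark}

\begin{remark}
Some logarithmic loss is unavoidable. Let $K=[-1,1]^n$. With Gaussian errors, $\|y\|_\infty/\E\|g\|_\infty$ estimates the standard deviation with expected error at most $C(\log n)^{-1/2}$, so $\RG(K)\le C(\log n)^{-1/2}$. Now let $\xi,\xi'$ be independent vectors of random signs. The data $(\xi+\xi')/2$ can be read as signal plus noise of variance $1/4$, or as pure noise of variance $1/2$. So $\Riid(K)\ge c$.
\end{remark}

\begin{remark}
The proof works with least favorable priors. Suppose that two error laws give nearly the same distribution of $y$ once random signals are added. This remains true for sums of independent rescaled copies, and in each copy we may exchange the roles of the two laws. Use weights $a_j$ in one order and $b_j$ in the other. The difference between the $k$th cumulants of the errors is then multiplied by $\sum_ja_j^k-\sum_jb_j^k$. We find $O(\log n)$ weights for which this factor vanishes for $3\le k\le r$ and equals $r^{-4}$ for $k=2$. The two summed errors now share their higher cumulants up to order $r$, and one further independent noise cancels these on both sides. What remains is a pair of Gaussian models with different variances that are hard to distinguish. After rescaling, their signals lie in $K^+$.
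\end{remark}

\section{Errors with different distributions}\label{sec:ind}

This section concerns the homoscedastic case. As in \citet{padilla}, the errors share a variance but need not share a law.

\subsection{A lower bound}

\begin{theorem}\label{thm:sep}
For infinitely many $n$ there is a polytope $K\subset\R^n$ with $K=-K$ such that, for every $U\ge4(\log n)^{1/2}$,
\[
\RG(K)\le Cn^{-26/74}\qquad\text{and}\qquad\Rind(K)\ge cn^{-25/74}.
\]
\end{theorem}

By Theorem~\ref{thm:main}, the same sets separate $\Rind$ from $\Riid$ by a power of $n$ when $U$ is polylogarithmic. We have not tried to optimize the exponent.

In the construction, a signal that substantially contaminates one group of coordinates must raise the fourth moment of a companion group. With Gaussian errors one can see this and avoid the contaminated groups. Errors whose shape varies between groups can hide the evidence without changing any variance.

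\subsection{An estimator for general seminorms}

Let $N$ be a nonzero seminorm on $\R^n$. It is differentiable almost everywhere. Define
\begin{equation}\label{eq:A}
M=\E N(g),\qquad \Lambda=\max_{\|x\|\le1}N(x),\qquad A=\frac1M\,\E[\nabla N(g)\,g^\top].
\end{equation}
We will see that $A$ is symmetric and positive semidefinite, with trace one. Our estimator is the optimal value of a convex program, truncated at one:
\begin{equation}\label{eq:est}
\hat v=\min\Big[1,\ \inf_{\theta\in\R^n}\big\{(y-\theta)^\top A(y-\theta)+2\lambda N(\theta)\big\}\Big].
\end{equation}

\begin{theorem}\label{thm:norm}
Let $\lambda=C_0U(\log n)/M$, where $C_0$ is a sufficiently large universal constant. Under Assumption~\ref{as}, for every $\theta^*\in\R^n$ and $v_0^*\in[0,1]$,
\[
\E|\hat v-v_0^*|\le CU\,\frac{\Lambda+N(\theta^*)\log n}{M}.
\]
\end{theorem}

The estimator does not need to know $N(\theta^*)$, and $\theta^*$ need not be bounded. Our first corollary limits the gap exhibited in Theorem~\ref{thm:sep}.

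\begin{corollary}\label{cor:sym}
If $K$ is a nonempty closed convex set with $K=-K$, then $\Rind(K)\le CU(\log n)\,\RG(K)^{1/2}$.
\end{corollary}

The weights are explicit when $N(\theta)=\|\Delta\theta\|_1$ for a matrix with nonzero rows $\Delta_j$. Then $M=(2/\pi)^{1/2}\sum_j\|\Delta_j\|$, and $A$ is proportional to $\sum_j\Delta_j^\top\Delta_j/\|\Delta_j\|$. For total variation on a graph, $A$ is the Laplacian $L=\nabla_G^\top\nabla_G$ divided by its trace.

Following \citet{wangtf}, let $\Delta^{(k)}=L^{k/2}$ for even $k$ and $\Delta^{(k)}=\nabla_GL^{(k-1)/2}$ for odd $k$.

\begin{corollary}\label{cor:graph}
Let $G$ have $n$ vertices, average degree $\bar d>0$ and maximum degree at most $\kappa\bar d$. For an integer $k\ge1$ and $V>0$, put
\[
K=\{\theta:\|\Delta^{(k)}\theta\|_1\le V\},\qquad
\psi=\min\Big\{1,\ \frac1{n^{1/2}}+\frac{V}{n\,\bar d^{\lceil k/2\rceil}}\Big\}.
\]
With constants depending only on $k$ and $\kappa$,
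\[
c\psi\le\Riid(K)\le\Rind(K)\le CU\psi\log n,\qquad \RG(K)\ge c\psi(\log n)^{-9}.
\]
The upper bound is attained by \eqref{eq:est} without knowledge of $V$.
\end{corollary}

On a grid of fixed dimension $d$, with $V$ of order $n^{1-k/d}$, the rate is $n^{-1/2}+n^{-k/d}$. The cases shown to be optimal by \citet{padilla} are $k=1$ and $d\le2$.

\section{Conclusion}\label{sec:end}

For light-tailed i.i.d.\ errors, not knowing their law costs only logarithmic factors in estimating a common variance, whatever the convex constraint on the mean. When the laws may differ, the cost can be polynomial.

Three questions remain. We do not know the largest possible gap between $\Rind$ and $\RG$, which for symmetric sets lies between the bounds of Theorem~\ref{thm:sep} and Corollary~\ref{cor:sym}. We do not know whether the factor $p$ in Theorem~\ref{thm:main} is needed, and it makes the theorem weak for nonparametric classes of variances. Finally, we do not know whether an efficient Gaussian estimator can always be converted into an efficient estimator for unknown i.i.d.\ errors.

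\appendix

\section{Preliminary facts}

\paragraph{(F1) Two mixtures.} Let $\mu_0$ and $\mu_1$ be mixtures of admissible laws of $y$, with fixed variance vectors $v$ and $v'$ respectively. If $\dTV(\mu_0,\mu_1)\le1/2$, then the minimax risk is at least $\|v-v'\|_\circ/4$. Indeed, the two average risks add up to at least $\|v-v'\|_\circ\{1-\dTV(\mu_0,\mu_1)\}$.

\paragraph{(F2) Smoothing.} Let $Z$ be Gaussian with covariance at least $s^2I$, independent of $X$ and $Y$. Then $\dTV(X+Z,Y+Z)\le W(X,Y)/(s\sqrt{2\pi})$. For constant $X,Y$ this is the usual bound for a Gaussian shift. The general case follows by conditioning on a coupling.

\paragraph{(F3) Truncation.} Under Assumption~\ref{as} there are variables $\tilde\epsilon_i$, each a function of $\epsilon_i$, with mean zero, variance one,
\[
|\tilde\epsilon_i|\le2U\qquad\text{and}\qquad\E(\epsilon_i-\tilde\epsilon_i)^2\le4n^{-4}.
\]
To obtain them, center $\epsilon_i1_{\{|\epsilon_i|\le U\}}$, whose mean is at most $n^{-2}$ in absolute value. The result is within $n^{-2}$ of $\epsilon_i$ in $L^2$, so its standard deviation is within $n^{-2}$ of one. Divide by this standard deviation. By Markov's inequality, $\pr(\|\epsilon-\tilde\epsilon\|>1)\le4n^{-3}$.

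\paragraph{(F4) The parametric bound.} The $\|\cdot\|_\circ$-diameter of $\cV$ is at most $Cn^{1/2}\RG(K,\cV)$. To see this, fix a mean and take $v,v'\in\cV$. The vectors $u=(\mathbf 1+v)/2$ and $u+cn^{-1/2}(v'-v)$ lie in $\cV\cap[1/2,1]^n$. The Kullback--Leibler divergence between the corresponding Gaussian laws is at most $Cc^2$, so (F1) applies for small $c$.

\section{Auxiliary lemmas for the proof of Theorem~\ref{thm:main}}

Put $J=2r+1$ and $\beta=r^{-4}$, and note that $r\ge2$. Let $H_k(x)=\E(x+\mathrm{i}g)^k$ be the Hermite polynomials. They satisfy $\E H_j(g)H_k(g)=k!\,1_{\{j=k\}}$ and $e^{zx-z^2/2}=\sum_kH_k(x)z^k/k!$.

\begin{lemma}\label{lem:power}
There are $a_1,\ldots,a_J,b_1,\ldots,b_J\in[0,1]$ such that
\[
\sum_ja_j^k-\sum_jb_j^k=\beta\,1_{\{k=2\}},\qquad k=1,\ldots,r.
\]
\end{lemma}

\begin{proof}
Let $c_1,\ldots,c_r$ be real numbers with $\sum_k|c_k|/k\le1/2$. We first find angles $\phi_1,\ldots,\phi_J$ such that
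\begin{equation}\label{eq:angles}
\sum_j\cos(k\phi_j)=c_k,\qquad k=1,\ldots,r.
\end{equation}
Let $Q$ be the Taylor polynomial of order $r$ of $\exp(-\sum_kc_kz^k/k)$. On the closed unit disc, $|Q-1|\le e^{1/2}-1<1$, so $Q$ has no zero there. The polynomial $Q^*(z)=z^JQ(1/z)$ is monic of degree $J$ and divisible by $z^{r+1}$, and $|Q^*|=|Q|$ on the unit circle. By the maximum principle, $|Q^*/Q|<1$ in the open disc. So $Q+Q^*$ has no zero in the open disc.

The polynomial $Q+Q^*$ is monic with constant term one, so the product of its zeros has modulus one. All its zeros therefore lie on the circle, and
\[
Q(z)+Q^*(z)=\prod_{j=1}^J(1-e^{\mathrm{i}\phi_j}z).
\]
Comparing logarithms up to order $z^r$ gives $\sum_je^{\mathrm{i}k\phi_j}=c_k$, which implies \eqref{eq:angles}.

Let $T_k$ be the Chebyshev polynomials. The coefficient of $x^2$ in $T_k(1-2x)$ is $\frac23k^2(k^2-1)$. Take $c_k=\frac23\beta k^2(k^2-1)$, for which
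\[
\sum_kc_k/k\le\beta r^2(r+1)^2/6\le3/8.
\]
Put $a_j=(1-\cos\phi_j)/2$, and define $b_j$ in the same way from the choice $c_k=0$. The linear functionals $f\mapsto\sum_jf(a_j)-\sum_jf(b_j)$ and $f\mapsto\beta f''(0)/2$ agree on $T_k(1-2x)$ for $0\le k\le r$. Hence they agree on all polynomials of degree at most $r$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $S$ be bounded and centered, with $\E e^{tS}\le e^{s^2t^2/2}$ for all real $t$, where $s>0$. Put $\tau=18s\sqrt r$. There is a variable $Z$, independent of $S$ and with $|Z|\le2\tau\sqrt r$, such that $S+Z$ has the same first $r$ moments as $\tau g$.
\end{lemma}

\begin{proof}
For complex $z$ with $|z|\le1/(2s)$,
\[
|\E e^{zS}-1|\le\E(e^{|zS|}-1-|zS|)\le2\E\cosh(|z|S)-2\le2(e^{1/8}-1)<1/2.
\]
Write $1/\E e^{zS}=\sum_kd_kz^k$. Then $d_0=1$, and Cauchy's estimate gives $|d_k|\le2(2s)^k$.

Let $x_l$ and $w_l>0$ be the nodes and weights of the Gauss quadrature with $r+1$ points for the standard normal law. It is exact up to degree $2r+1$. The nodes are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt r$, so $|x_l|\le2\sqrt r$. Since $\E|g|^k\le k^{k/2}$, we get $|H_k(x_l)|\le(3\sqrt r)^k$ for $k\le r$. Define
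\[
\pr(Z=\tau x_l)=w_l\sum_{k=0}^rd_k\tau^{-k}H_k(x_l).
\]
The terms with $k\ge1$ in the sum have total absolute value at most $2\sum_{k\ge1}3^{-k}=1$, so these numbers are nonnegative. By orthogonality they add up to one, and $\E H_k(Z/\tau)=k!\,d_k\tau^{-k}$ for $k\le r$. The generating function of the Hermite polynomials now gives
\[
e^{-\tau^2z^2/2}\,\E e^{zZ}=1/\E e^{zS}+O(z^{r+1}),
\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:smooth}
For real random variables $X,Y$ with $r+1$ finite moments and any $t>0$,
\[
W(X+tg,Y+tg)\le\sum_{k=1}^r\frac{|\E X^k-\E Y^k|}{t^{k-1}\sqrt{k!}}+\frac{\E|X|^{r+1}+\E|Y|^{r+1}}{t^r\sqrt{(r+1)!}}.
\]
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz and put $f_t(x)=\E f(x+tg)$. Then $f_t^{(k)}(x)=t^{1-k}\E[f'(x+tg)H_{k-1}(g)]$, so $|f_t^{(k)}|\le t^{1-k}\sqrt{k!}$. Expand $f_t$ at zero to order $r$ and use Kantorovich--Rubinstein duality.
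\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Write $R=\RG(K^+,\cV)$. Call a random vector a \emph{bounded noise} if its coordinates are independent, centered and bounded by $2U$, and its vector of variances lies in $\cV$. For two bounded noises $e,e'$, define
\[
D(e,e')=\inf\,W(\theta+e+6Ug,\ \theta'+e'+6Ug).
\]
The infimum is over finitely supported random vectors $\theta,\theta'$ in $K$, and the three terms in each sum are independent.

\subsection{Comparison with the Gaussian model}

\begin{proposition}\label{prop:compare}
If the bounded noises $e,e'$ have variance vectors $v,v'$, then
\[
\|v-v'\|_\circ\le Cr^6\{D(e,e')+U\}^2R.
\]
\end{proposition}

\begin{proof}
Fix $\theta,\theta'$ as in the definition of $D$. Let $Y=\theta+e+6Ug$, $Y'=\theta'+e'+6Ug$ and $w=W(Y,Y')$.

\textbf{Step 1: equalizing the higher cumulants.} Let $(Y_j,Y_j')$, $j\le2J$, be independent copies of an optimal coupling. With the weights of Lemma~\ref{lem:power}, set
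\[
X=\sum_{j=1}^J(a_jY_j+b_jY'_{J+j}),\qquad X'=\sum_{j=1}^J(a_jY'_j+b_jY_{J+j}).
\]
Then $W(X,X')\le2Jw$. In law,
\[
X=\Theta+S+\sigma g,\qquad X'=\Theta'+S'+\sigma g,\qquad \sigma^2=36U^2\sum_j(a_j^2+b_j^2),
\]
with independent terms in each sum. Both $\Theta$ and $\Theta'$ are combinations of $2J$ points of $K$, with nonnegative weights of total $\Sigma=\sum_j(a_j+b_j)\le2J$.

The vectors $S,S'$ are the corresponding combinations of independent copies of $e$ and $e'$, so each has independent coordinates. Cumulants are additive and homogeneous. Hence the $k$th cumulants satisfy, for $k\le r$,
\begin{equation}\label{eq:cum}
\kappa_k(S_i')-\kappa_k(S_i)=\Big(\sum_ja_j^k-\sum_jb_j^k\Big)\{\kappa_k(e_i')-\kappa_k(e_i)\}=\beta(v_i'-v_i)1_{\{k=2\}}.
\end{equation}

\textbf{Step 2: removing the higher cumulants.} By Hoeffding's lemma, Lemma~\ref{lem:complete} applies to each $S_i$ with $s=2U\sqrt{2J}$. Let $Z_1,\ldots,Z_n$ be the resulting variables, taken independent of each other and of everything else. They share the value $\tau=36U\sqrt{2Jr}\le CUr$.

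The variable $S_i+Z_i$ has the first $r$ moments of $\cN(0,\tau^2)$. By \eqref{eq:cum}, $S_i'+Z_i$ has the first $r$ moments of $\cN(0,\tau^2+\beta(v_i'-v_i))$. Since $|S_i|,|S_i'|\le4JU\le\tau$, all four of these laws have $L^{r+1}$ norm at most $3\tau\sqrt{r+1}$.

Apply Lemma~\ref{lem:smooth} to each of the two pairs with $t=15\tau$. Using $k!\ge(k/e)^k$, its bound is at most $2t(\sqrt e/5)^{r+1}\le2t/n$. The distance $W$ between product laws is at most the sum of the distances between their coordinates, and convolution with a common law does not increase $W$. Adding $Z+tg$ to both $X$ and $X'$, we conclude that
\begin{equation}\label{eq:close}
W(\Theta+\Gamma,\ \Theta'+\Gamma')\le2Jw+4t.
\end{equation}
Here $\Gamma$ and $\Gamma'$ are centered Gaussian vectors independent of the signals. Their covariances are $\tau_0^2I$ and $\tau_0^2I+\beta\operatorname{diag}(v'-v)$, where $\tau_0^2=\sigma^2+\tau^2+t^2\le CU^2r^2$.

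\textbf{Step 3: returning to the model.} Let
\[
\rho=2\max\{J,\ \tau_0,\ 2Jw+4t\}\le Cr(w+U),\qquad u=(\mathbf 1+v)/2.
\]
To both vectors in \eqref{eq:close}, add independent Gaussian coordinates with variances $\rho^2u_i-\tau_0^2\ge\rho^2/4$. By (F2), the resulting laws are within $(2\pi)^{-1/2}<1/2$ in total variation. Next add $(\rho-\Sigma)x_0$ for a fixed $x_0\in K$, and divide by $\rho$.

The signals are now convex combinations of $2J+1=4r+3$ points of $K$, so they lie in $K^+$. The errors are Gaussian with variance vectors $u$ and $u+\beta\rho^{-2}(v'-v)$. Both lie in $\cV$, because $\beta\rho^{-2}\le1/2$. Fact (F1) gives
\[
R\ge\beta\rho^{-2}\|v-v'\|_\circ/4.
\]
Taking the infimum over $\theta,\theta'$ completes the proof.
\end{proof}

\subsection{Construction of the estimator}

\textbf{Tests.} The set of $1$-Lipschitz functions $f$ on $\R^n$ with $f(0)=0$ is convex, and compact for locally uniform convergence. The quantity
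\[
\E f(\theta'+e'+6Ug)-\E f(\theta+e+6Ug)
\]
is affine and continuous in $f$, and affine in the pair of laws of $\theta$ and $\theta'$. The minimax theorem of \citet{fan} therefore lets us exchange the maximum over $f$ with the infimum over the laws. By Kantorovich--Rubinstein duality, there is one such $f$ for which $\Psi(x)=\E f(x+6Ug)$ satisfies
\begin{equation}\label{eq:gap}
\inf_{\theta'\in K}\E\Psi(\theta'+e')-\sup_{\theta\in K}\E\Psi(\theta+e)\ge D(e,e').
\end{equation}
The test between $e$ and $e'$ declares $e'$ the winner if $\Psi(y)$ exceeds the midpoint of the two terms on the left. Otherwise $e$ wins.

\textbf{Concentration.} Let $\tilde e$ be any bounded noise, and let $q_i$ be the density of $\tilde e_i+6Ug$. Differentiating twice gives
\[
-(\log q_i)''(x)=\frac1{36U^2}-\frac{\operatorname{var}(\tilde e_i\mid\tilde e_i+6Ug=x)}{(36U^2)^2}\ge\frac1{41U^2}.
\]
If a density $q$ satisfies $-\nabla^2\log q\succeq s^{-2}I$, then every $1$-Lipschitz function is sub-Gaussian under $q$ with variance proxy $s^2$. This is the Bakry--\'Emery criterion with Herbst's argument \citep[Chapter~5]{ledoux}. Apply it to $f(\theta^*+\tilde e+6Ug)$ and average over $g$ by Jensen's inequality. We obtain
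\begin{equation}\label{eq:conc}
\pr\{|\Psi(\theta^*+\tilde e)-\E\Psi(\theta^*+\tilde e)|\ge x\}\le2\exp\{-x^2/(82U^2)\}.
\end{equation}

\textbf{A finite set of candidates.} A volume argument gives a set $\cV_0\subset\cV$ of at most $(3n)^p$ points, such that every $v^*\in\cV$ has some $v\in\cV_0$ with $v^*-v\in n^{-1}(\cV-\cV)$. In particular,
\[
\|v^*-v\|_\infty\le1/n,\qquad\|v^*-v\|_\circ\le\operatorname{diam}(\cV)/n.
\]
Next consider the laws of variables $\zeta\in[-2U,2U]$ with mean zero and variance one. Map each to the point $(\E\{\zeta/(2U)\}^k)_{k\le r}$ of $[-1,1]^r$. Divide this cube into cells of side $1/n$, and keep one law from each occupied cell.

A \emph{candidate} is a bounded noise $(v_i^{1/2}\zeta_i)_{i\le n}$, where $v\in\cV_0$ and the $\zeta_i$ are i.i.d.\ from a law that was kept. The logarithm of the number of candidates is at most $C(p+\log n)\log n$.

\textbf{The estimator.} Let $D_0=C_1U\{(p+\log n)\log n\}^{1/2}$, with $C_1$ a large constant. Run one test for each unordered pair of candidates with $D\ge D_0$. If some candidate loses no test, let $\hat v$ be the variance vector of the first such candidate. Otherwise let $\hat v=\mathbf 1$.

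\textbf{Its risk.} Put $\tilde e_i=(v_i^*)^{1/2}\tilde\epsilon_i$, with $\tilde\epsilon$ from (F3). Let $e$ be the candidate whose variance vector $v$ approximates $v^*$ and whose law lies in the same cell as that of $\tilde\epsilon_1$. This is the only place where identical distributions are used.

Replacing $v^*$ by $v$ moves $\tilde e$ by at most $(\sum_i|v_i^*-v_i|)^{1/2}\le1$ in the distance $W$. After smoothing, Lemma~\ref{lem:smooth} with $t=6U$ shows that replacing the law costs at most $3U/n+4U3^{-r}\le7U/n$ per coordinate. Therefore
\[
W(\tilde e+6Ug,\ e+6Ug)\le8U,
\]
and every test statistic satisfies $|\E\Psi(\theta^*+\tilde e)-\E\Psi(\theta^*+e)|\le8U$. On the event $\|\epsilon-\tilde\epsilon\|\le1$, every test statistic also satisfies $|\Psi(y)-\Psi(\theta^*+\tilde e)|\le1$.

On that event, \eqref{eq:gap} shows that $e$ can lose a test only through a deviation of at least $D_0/2-9U$ in \eqref{eq:conc}. By a union bound, for large $C_1$, the candidate $e$ loses no test with probability at least $1-C/n$.

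When this happens, some candidate $e'$ is selected. Neither $e$ nor $e'$ loses a test, so they were not tested against each other, and $D(e,e')<D_0$. Proposition~\ref{prop:compare} then gives $\|\hat v-v\|_\circ\le Cr^6D_0^2R$. Hence
\[
\E\|\hat v-v^*\|_\circ\le Cr^6D_0^2R+C\operatorname{diam}(\cV)/n.
\]
By (F4), the last term is at most $CR$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:sep}}

\subsection{The polytope}

Let $\ell$ be a large even integer, and put
\[
\delta=\ell^{-25},\quad h^2=\ell^{-3},\quad m=\ell^{66},\quad m'=\ell^{44},\quad B=\ell^7,\quad n=B\ell(m+m').
\]
Then $\ell^{74}\le n\le2\ell^{74}$. It suffices to find $K$ with $\Rind(K)\ge\delta/4$ and $\RG(K)\le C\delta/\ell$.

Split the coordinates into $B$ blocks. Split each block into groups $I_1,\ldots,I_\ell$ of size $m$ and groups $I_1',\ldots,I_\ell'$ of size $m'$. Call a symmetric variable \emph{flat} if it equals $\pm\sqrt\delta$. Call it \emph{spiky} if it equals $\pm h$ with total probability $\delta/h^2$ and is zero otherwise. Both kinds have variance $\delta$.

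On one block, draw a label $\omega$ uniformly from $\{1,\ldots,\ell\}$. Given $\omega$, draw a signal $X$ and an error $e$ as follows, with all coordinates and all summands independent:
\[
\begin{array}{l|l|l}
\text{coordinate in}&X_i&e_i\\\hline
I_\omega&\text{spiky}&\text{flat}+\cN(0,\tfrac12-\delta)\\
I_k,\ k\ne\omega&\text{flat}&\text{spiky}+\cN(0,\tfrac12-\delta)\\
I'_\omega&\cN(0,\ell\delta)&\cN(0,\tfrac12)\\
I'_k,\ k\ne\omega&0&\cN(0,\tfrac12)
\end{array}
\]
Every error has variance $1/2$. Let $\mu_{\omega,X}$, $\mu_\omega$ and $\mu$ be the densities of $X+e$ given $(\omega,X)$, given $\omega$, and unconditionally. Draw independent copies $(\omega_j,X^j)$, $j\le T$, and put $\hat\mu=T^{-1}\sum_j\mu_{\omega_j,X^j}$. Since $\mu\ge\mu_\omega/\ell$,
\[
\E\chi^2(\hat\mu,\mu)\le\frac{\ell}{T}\,\E\int\frac{\mu_{\omega,X}^2}{\mu_\omega}.
\]

Each error contains an independent $\cN(0,1/4)$ summand. By data processing, the integral can only increase if we keep that summand alone. Let $\varphi$ be the density of $\cN(0,I/4)$. Jensen's inequality gives
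\[
\E[\varphi(z-X)\mid\omega]\ge\varphi(z)\exp(-2\E\|X\|^2),
\]
so the integral is at most $\exp(2\E\|X\|^2+4\|X\|^2)$. Given $\omega$, each coordinate satisfies $\E\exp(4X_i^2)\le\exp(C\E X_i^2)$, and $\E\|X\|^2\le2\ell\delta m=2\ell^{42}$. We can therefore choose $T$ with $\log T\le C\ell^{42}$ so that, with probability at least $3/4$,
\begin{equation}\label{eq:cover}
\chi^2(\hat\mu,\mu)\le\ell^{-8}.
\end{equation}

Write $\langle\cdot,\cdot\rangle_I$ for the inner product over the coordinates in $I$. With probability at least $3/4$ we also have
\begin{align}
\Big|\frac{\langle X^j,X^{j'}\rangle_{I_k}}{\delta m}-1_{\{j=j'\}}\Big|&\le\frac C\ell\quad\text{for all }j,j',k,\label{eq:inc1}\\
\Big|\frac{\langle X^j,X^{j'}\rangle_{I'_k}}{\ell\delta m'}-1_{\{j=j'\}}\Big|&\le\frac C\ell\quad\text{whenever }\omega_j=\omega_{j'}=k.\label{eq:inc2}
\end{align}
To see this, condition on the labels and apply Bernstein's inequality at level $e^{-x}$ with $x=C\ell^{42}$. This level allows a union bound over all indices. In \eqref{eq:inc1} the summands are bounded by $h^2$ and have second moment at most $h^2\delta$. The normalized deviation is thus at most $C(\sqrt\eta+\eta)$, with $\eta=h^2x/(\delta m)=C\ell^{-2}$. In \eqref{eq:inc2} the summands are products of Gaussians, and the same bound holds with $\eta=x/m'=C\ell^{-2}$.

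Fix a realization satisfying \eqref{eq:cover}--\eqref{eq:inc2}. Let $K_0$ be the convex hull of $\pm X^1,\ldots,\pm X^T$, and let $K=K_0^B$.

\subsection{Lower bound for independent errors}

Let $\nu$ be the following product law on a block. Coordinates in the groups $I_k$ are distributed as flat $+$ spiky $+\ \cN(0,\frac12-\delta)$. Coordinates in the groups $I_k'$ are $\cN(0,\frac12+\delta)$.

Then $\nu^{\otimes B}$ is a model with zero mean and common variance $\frac12+\delta$. The law $\hat\mu^{\otimes B}$ is a mixture of models with means in $K$, independent errors and common variance $\frac12$. Every standardized error that occurs is a centered Gaussian of variance at most one plus a variable bounded by one. So Assumption~\ref{as} holds for large $\ell$.

Under $\mu_\omega$, the coordinates in the groups $I_k$ have the same law as under $\nu$, whatever $\omega$ is. The other coordinates are independent centered Gaussians with variances $(\frac12+\delta)(1+u_i^\omega)$, where
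\[
u_i^\omega=\frac{\delta(\ell\,1_{\{i\in I'_\omega\}}-1)}{1/2+\delta}.
\]
We have $\E u^\omega=0$ and $\|u^\omega\|^2\le4\delta^2\ell^2m'=4\ell^{-4}$. For independent labels $\omega,\omega'$, a Gaussian integral gives
\[
1+\chi^2(\mu,\nu)=\E\prod_i(1-u_i^\omega u_i^{\omega'})^{-1/2}=1+\tfrac12\E\langle u^\omega,u^{\omega'}\rangle+O(\ell^{-8})=1+O(\ell^{-8}).
\]
Combine this with \eqref{eq:cover}, and recall that $B=\ell^7$. Both $\dTV(\hat\mu^{\otimes B},\mu^{\otimes B})$ and $\dTV(\mu^{\otimes B},\nu^{\otimes B})$ are at most $C\ell^{-1/2}$. Fact (F1) gives $\Rind(K)\ge\delta/4$.

\subsection{Upper bound for Gaussian errors}

Consider one block. Its mean is $\theta=\sum_j\lambda_jX^j$ with $\sum_j|\lambda_j|\le1$. Put
\[
w_k=\sum_{j:\,\omega_j=k}|\lambda_j|,\qquad|x|_{q,k}=\Big(\frac1m\sum_{i\in I_k}|x_i|^q\Big)^{1/q},\qquad a=(\delta h^2)^{1/4}=\ell^{-7}.
\]
If $\omega_j=k$, then by \eqref{eq:inc1} at most a fraction $2\delta/h^2$ of the entries of $X^j$ in $I_k$ are nonzero. Hence $|X^j|_{4,k}\le2a$ and $|X^j|_{4/3,k}\le2\delta/a$. If $\omega_j\ne k$, then $|X^j|_{4,k}=\sqrt\delta\le a/\ell$. The triangle inequality gives
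\begin{equation}\label{eq:up4}
|\theta|_{4,k}\le2aw_k+a/\ell,\qquad|\theta|_{2,k}^2\le2\delta.
\end{equation}
In the other direction, if $\omega_j=k$, then \eqref{eq:inc1} and H\"older's inequality give
\begin{equation}\label{eq:low4}
|\lambda_j|\le\frac{|\langle\theta,X^j\rangle_{I_k}|}{\delta m}+\frac C\ell\le\frac{2|\theta|_{4,k}}a+\frac C\ell.
\end{equation}

Define $\hat\kappa_k=|y|_{4,k}^4-3|y|_{2,k}^4$. If the empirical moments $|y|_{4,k}^4$ and $|y|_{2,k}^2$ are replaced by their expectations, this becomes $|\theta|_{4,k}^4-3|\theta|_{2,k}^4$, whatever the value of $v_0^*$. Both empirical moments have variance at most $C/m=C\ell^{-66}$, because $|\theta_i|\le1$ on $I_k$. By Chebyshev's inequality and \eqref{eq:up4}, there is an event $\mathcal E$ of probability at least $1-C/\ell$ on which
\[
\max_k\big|\hat\kappa_k-|\theta|_{4,k}^4\big|\le C\ell^{-32}=C(a/\ell)^4.
\]

Let $\hat S$ consist of the $\ell/2$ labels with the smallest $\hat\kappa_k$. At least $\ell/2$ labels have $w_k\le2/\ell$, and by \eqref{eq:up4} these have $|\theta|_{4,k}\le5a/\ell$. On $\mathcal E$, it follows that $|\theta|_{4,k}\le Ca/\ell$ for every $k\in\hat S$. By \eqref{eq:low4}, we then have $|\lambda_j|\le C/\ell$ whenever $\omega_j\in\hat S$.

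The estimator for this block is
\[
\frac2{\ell m'}\sum_{k\in\hat S}\sum_{i\in I_k'}y_i^2.
\]
Condition on the coordinates in the groups $I_k$. They determine $\hat S$ and are independent of the other coordinates. By \eqref{eq:inc2}, the conditional bias is nonnegative and at most
\[
2\delta\sum_{k\in\hat S}\Big(\sum_{j:\,\omega_j=k}\lambda_j^2+\frac{Cw_k^2}\ell\Big).
\]
This is at most $C\delta/\ell$ on $\mathcal E$, and at most $C\delta$ always. So its expectation is at most $C\delta/\ell$. The conditional variance is at most $C/(\ell m')$. Averaging over the $B$ independent blocks gives
\[
\RG(K)\le C\delta/\ell+C(B\ell m')^{-1/2}\le C\ell^{-26}.
\]
This proves Theorem~\ref{thm:sep}.\qed

\section{Proof of Theorem~\ref{thm:norm} and its corollaries}

We use the following inequality \citep[Theorem~2.5, with John's theorem]{pisier}. Let $F$ map $\R^n$ into a normed space of dimension at most $n$, with norm $\|\cdot\|_X$. Put $F_1(x)=\sum_ix_i\E[g_iF(g)]$. Then
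\begin{equation}\label{eq:pisier}
(\E\|F_1(g)\|_X^2)^{1/2}\le C(\log n)(\E\|F(g)\|_X^2)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
\textbf{The weights.} The matrix $MA$ is the Hessian at zero of the convex function $x\mapsto\E N(x+g)$. So $A$ is symmetric and positive semidefinite. Euler's identity $x^\top\nabla N(x)=N(x)$ gives $\tr A=1$. Bessel's inequality bounds the Frobenius norm:
\[
M^2\|A\|_F^2\le\E\|\nabla N(g)\|^2\le\Lambda^2.
\]

Let $N^*(u)=\sup\{u^\top x:N(x)\le1\}$. This is a norm on the orthogonal complement of the kernel of $N$, and $N^*(\nabla N)\le1$ wherever the gradient exists. From \eqref{eq:A}, and from \eqref{eq:pisier} with $F=\nabla N$, we get
\begin{equation}\label{eq:dual}
N^*(Ax)\le\frac{\E|g^\top x|}M\le\frac{\|x\|}M,\qquad\E N^*(Ag)\le\frac{C\log n}M.
\end{equation}

\textbf{The penalty.} Put $e=y-\theta^*$ and $\tilde e=(v_0^*)^{1/2}\tilde\epsilon$, with $\tilde\epsilon$ from (F3). Symmetrization, the contraction principle and the comparison of random signs with Gaussians give
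\[
\E N^*(A\tilde e)\le CU\,\E N^*(Ag)\le CU(\log n)/M.
\]
A convex $1$-Lipschitz function of independent variables in $[-2U,2U]$ exceeds its mean by $x$ with probability at most $\exp\{-x^2/(32U^2)\}$ \citep[Theorem~6.10]{blm}. By \eqref{eq:dual}, this applies to $MN^*(A\tilde e)$. Also $N^*(Ae)\le N^*(A\tilde e)+\|e-\tilde e\|/M$. Hence, for large $C_0$, we have $N^*(Ae)\le\lambda$ with probability at least $1-C/n$.

\textbf{The optimal value.} On this event, every $\theta$ satisfies
\[
(y-\theta)^\top A(y-\theta)+2\lambda N(\theta)\ge e^\top Ae-2\lambda N(\theta^*-\theta)+2\lambda N(\theta)\ge e^\top Ae-2\lambda N(\theta^*).
\]
The choice $\theta=\theta^*$ gives the value $e^\top Ae+2\lambda N(\theta^*)$. Off the event, the loss is at most one. Therefore
\[
\E|\hat v-v_0^*|\le\E|e^\top Ae-v_0^*|+2\lambda N(\theta^*)+C/n.
\]
The form $\tilde e^\top A\tilde e$ has mean $v_0^*$. Its variance is at most $4U^2\|A\|_F^2$, because $\E\tilde\epsilon_i^4\le4U^2$. The Cauchy--Schwarz inequality and (F3) give $\E|e^\top Ae-\tilde e^\top A\tilde e|\le4n^{-2}$. Finally $M\le\Lambda\sqrt n$, so the terms of order $1/n$ are absorbed by $U\Lambda/M$.
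\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $N$ be the gauge of $K+\{x:\|x\|\le1\}$. It is a seminorm with $\Lambda\le1$, and $N\le1$ on $K$. Put $t=\min\{1,1/(8M)\}$, with $t=1$ if $M=0$. Theorem~\ref{thm:norm} and the trivial bound $\Rind\le1$ give $\Rind(K)\le CUt\log n$.

Let $\Pi$ be the Euclidean projection onto $K$. By Markov's inequality, $N(tg)<1$ with probability at least $7/8$, and in that case $\|\Pi(tg)-tg\|\le1$. Let $g'$ be an independent copy of $g$. Applying (F2) conditionally on $g$,
\[
\dTV\Big(\frac{\Pi(tg)}4+\frac{g'}{\sqrt2},\ \frac{tg}4+\frac{g'}{\sqrt2}\Big)\le\frac18+\frac1{4\sqrt\pi}<\frac12.
\]
The first law has a random mean in $K$ and variance $1/2$. The second has mean $0\in K$ and variance $1/2+t^2/16$. By (F1), $\RG(K)\ge t^2/64$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Put $q=\lceil k/2\rceil$, $\gamma=(2\kappa\bar d)^q$ and $N(x)=\|\Delta^{(k)}x\|_1$. Both $L$ and $\nabla_G$ have $\ell_1$ operator norm at most $2\kappa\bar d$. Thus $N(x)\le\gamma\|x\|_1$ and $\Lambda\le\gamma\sqrt n$.

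For even $k$, row $i$ of $\Delta^{(k)}$ has norm at least $(L^q)_{ii}$. For odd $k$, the row of edge $j$ has norm at least $(\nabla_GL^{q-1}\nabla_G^\top)_{jj}/\sqrt2$. In both cases
\[
M\ge\pi^{-1/2}\tr(L^q)\ge\pi^{-1/2}n\bar d^{\,q},
\]
by Jensen's inequality for the eigenvalues of $L$. The upper bound follows from Theorem~\ref{thm:norm}.

For the lower bound, let $\zeta_i\in\{-1,0,1\}$ be i.i.d.\ and symmetric, and nonzero with probability $\alpha=\min\{1/2,V/(2n\gamma)\}$. By Markov's inequality, $\pr(\zeta\notin K)\le1/2$. Let $\xi$ be an independent vector of random signs. Compare the mean $\zeta1_{\{\zeta\in K\}}$ and errors $\xi/\sqrt2$ with the mean zero and errors $\zeta+\xi/\sqrt2$. The variances differ by $\alpha$, and the standardized errors are i.i.d.\ and bounded by $1+\sqrt2$. Facts (F1) and (F4) give $\Riid(K)\ge c\psi$.

This holds in particular for $U=4(\log n)^{1/2}$. Theorem~\ref{thm:main} then gives the lower bound on $\RG(K)$.
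\end{proof}

\end{document}
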